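# Implicit Iteration Methods for Variational Inequalities in Banach Spaces without Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study implicit methods for a strongly accretive variational inequality over the common fixed points of a nonexpansive semigroup, in which the semigroup is averaged with respect to probability measures. The space is reflexive, has a uniformly Gâteaux differentiable norm, and either is strictly convex or has the fixed point property. The accretive mapping is continuous, bounded on bounded sets, and satisfies an invariance condition that is automatic on the whole space. We exclude only those measures whose mass escapes to infinity along thin, widely separated clusters. For all others, the method converges strongly for all such problems if and only if it converges for the rotations of the plane. In particular, the theorems of Thuy and Hieu on time averages hold without uniform convexity, under parameter conditions that are necessary and sufficient.

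2010 Mathematics Subject Classification: Primary: 47H20, 47H09; Secondary: 47J20, 47J25

Keywords and phrases: Nonexpansive semigroup, implicit iteration, integral mean, variational inequality, uniformly Gâteaux differentiable norm.

## 1. Introduction

Let $E$ be a smooth real Banach space. Its normalized duality mapping $j:E\to E^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. A *nonexpansive semigroup* on a closed convex set $C\subset E$ is a family $\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and each orbit $s\mapsto T(s)x$ is continuous. We denote its common fixed point set by $\mathscr F$ and put
$$A_tx=\frac1t\int_0^tT(s)x\,ds .$$
A mapping $F:C\to E$ is *$\eta$-strongly accretive*, where $\eta>0$, if
$$\langle F(x)-F(y),j(x-y)\rangle\ge\eta\|x-y\|^2\qquad\forall x,y\in C. \tag{1.1}$$
Our subject is the variational inequality
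$$p^*\in\mathscr F:\qquad\langle F(p^*),j(p^*-p)\rangle\le0\qquad\forall p\in\mathscr F. \tag{1.2}$$
By (1.1), it has at most one solution.

Implicit methods for a single nonexpansive mapping go back to Browder [3], Reich [13] and Takahashi and Ueda [19]. Shioji and Takahashi [14] applied them to the means $A_t$. For a contraction $f$ of $C$, Chen and Song considered
$$x_k=\gamma_kf(x_k)+(1-\gamma_k)A_{t_k}x_k. \tag{1.3}$$

**Theorem 1.1.** [6] *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $\mathscr F\ne\emptyset$. If $\gamma_k\to0$ and $t_k\to\infty$, then* (1.3) *converges strongly to the solution of* (1.2) *with $F=I-f$.*

Thuy and Hieu [20] proposed three methods, with $\gamma_k\in(0,1)$, $\lambda_k\in(0,1]$ and $t_k>0$:
$$x_k=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)A_{t_k}x_k, \tag{1.4}$$
$$x_k=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)T(t_k)x_k, \tag{1.5}$$
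$$x_k=A_{t_k}(I-\lambda_kF)x_k. \tag{1.6}$$
They take $F$ to be $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$, which makes $I-F$ a contraction.

**Theorem 1.2.** [20, Theorems 3.1 and 3.3] *Let $C=E$ be uniformly convex with a uniformly Gâteaux differentiable norm, let $F$ be as just described, and let $\mathscr F\neq\emptyset$ and $t_k\to\infty$. Then* (1.4) *converges strongly to the solution of* (1.2) *if $\gamma_k\to0$, and* (1.6) *does so if $\lambda_k\to0$.*

In both theorems, uniform convexity ensures that $T(h)A_ty-A_ty\to0$ uniformly on bounded sets as $t\to\infty$. An example of Suzuki [17] shows that this fails in general Banach spaces. The results known to us that avoid uniform convexity when $t_k\to\infty$ restrict the domain or the semigroup instead. Miyake and Takahashi [11] assume that $C$ is compact, and Song and Xu [15] assume uniform asymptotic regularity.

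Method (1.5) originates with Suzuki [16], and [20, Theorem 3.2] treats it for $t_k\to0$ and semigroups that are uniformly continuous at $0$ on bounded sets. For $F=I-u$ and a regularization parameter $\varepsilon_k$, Suzuki [18] and Akiyama and Suzuki [1] found the exact condition, in a class of spaces that includes the uniformly smooth ones:
$$\sup_kt_k<\infty\quad\text{and}\quad |t_k-\tau|/\varepsilon_k\to\infty\quad\forall\tau\ge0. \tag{1.7}$$

In this paper, we take arbitrary numbers $\varepsilon_k>0$ and Borel probability measures $\mu_k$ on $[0,\infty)$, and study the method
$$\varepsilon_kF(x_k)+x_k-\int T(s)x_k\,d\mu_k(s)=0. \tag{1.8}$$
It includes (1.3)–(1.5), and an inexact version of it includes (1.6). Our assumptions are the following.

**(A1)** $E$ is reflexive with a uniformly Gâteaux differentiable norm, and $E$ is strictly convex or has the fixed point property.

**(A2)** $\{T(s)\}$ is a nonexpansive semigroup on a closed convex set $C\subset E$, and $\mathscr F\ne\emptyset$.

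**(A3)** $F:C\to E$ is continuous, bounded on bounded sets and $\eta$-strongly accretive, and $(I-\lambda_0F)(C)\subset C$ for some $\lambda_0>0$.

The *fixed point property* means that every nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point. Every uniformly smooth space satisfies (A1); see [10]. A recent preprint [12] shows that every reflexive space has the fixed point property. Granting that result, (A1) asks only for reflexivity and a uniformly Gâteaux differentiable norm. Our proofs do not use [12].

Applying (1.8) to the rotations of the plane yields the necessary condition
$$\frac1{\varepsilon_k}\Big|1-\int e^{\mathrm i\theta s}\,d\mu_k(s)\Big|\to\infty\qquad\forall\theta>0. \tag{1.9}$$
Theorem 3.1 shows that (1.9) is also sufficient under (A1)–(A3), provided that $\{\mu_k/\varepsilon_k\}$ has no *scattered* subsequence, as defined in Section 2. Given (1.9), this proviso holds for uniformly bounded supports, for nonincreasing densities, for a fixed measure, and for asymptotically invariant measures.

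For (1.4), where $\varepsilon_k=\gamma_k\lambda_k/(1-\gamma_k)$, the exact condition turns out to be
$$\varepsilon_k/\min\{1,t_k\}\to0 .$$
Thus Theorem 1.2 needs neither uniform convexity nor $t_k\to\infty$. For (1.5), the criterion (1.9) reduces to the known condition (1.7).

We use the classical method of minimizing a generalized limit of squared distances [13, 19], but we make no use of asymptotic regularity. Instead, we compare the derivatives at a common fixed point of several convex functions that take the same value there. In one step we combine Bénilan's device of doubling the time variable [2] with the stationary overshoot distribution of renewal theory [9, Chapter XI].

Section 2 contains the lemmas, and Section 3 the convergence theorems.

## 2. Preliminaries

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each $v\in E$, the limit of $(\|x+tv\|-\|x\|)/t$ as $t\to0$ exists uniformly for $\|x\|=1$. In that case $j$ is norm to weak star uniformly continuous on bounded sets [7]. Put
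$$N(x)=\tfrac12\|x\|^2,\qquad D(b,a)=N(b)-N(a)-\langle b-a,j(a)\rangle\ge0 .$$
Since $j$ is the derivative of $N$, for each bounded set $B$ and each $v\in E$ there is a function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that
$$0\le N(a+tv)-N(a)-t\langle v,j(a)\rangle\le t\omega(t)\qquad\forall a\in B,\ t>0. \tag{2.1}$$

**Lemma 2.1.** *Assume* (A1). *If $\{a_k\}$ and $\{b_k\}$ are bounded and $D(b_k,a_k)\to0$, then $j(a_k)-j(b_k)\to0$ in the weak star topology.*

*Proof.* By convexity, $N(b_k+tv)\ge N(b_k)-D(b_k,a_k)+t\langle v,j(a_k)\rangle$. Comparison with (2.1) gives
$$\langle v,j(a_k)-j(b_k)\rangle\le D(b_k,a_k)/t+\omega(t).$$
Let $k\to\infty$ and then $t\downarrow0$, and do the same for $-v$. ∎

**Lemma 2.2.** *Assume* (A1) *and* (A2). *If a nonempty bounded closed convex set $B\subset C$ is invariant under a subfamily of $\{T(s)\}$, then $B$ contains a common fixed point of that subfamily.*

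*Proof.* If $E$ is strictly convex, take the unique point of $B$ nearest to a given point of $\mathscr F$. Otherwise, apply Bruck's theorem [5]: commuting nonexpansive self-mappings of a weakly compact convex set have a common fixed point, provided that all its nonempty closed convex subsets have the fixed point property. ∎

**Lemma 2.3.** [8, Corollary 2] *Let $C$ be nonempty, closed and convex, and let $G:C\to C$ be continuous. If $\langle Gx-Gy,j(x-y)\rangle\le c\|x-y\|^2$ on $C$ for some $c<1$, then $G$ has a unique fixed point.*

Throughout, we put $\nu_k=\mu_k/\varepsilon_k$. For $R>1$, call a Borel set $S\subset[0,\infty)$ *$R$-sparse* if $0\in S$ and no two points of $S$ are at a distance belonging to $[1/R,R]$. Let
$$\kappa_R(\nu)=\inf\{\nu([0,\infty)\setminus S):S\text{ is }R\text{-sparse}\}.$$
The sequence $\{\nu_k\}$ is called *scattered* if, for every $R>1$,
$$\nu_k((R,\infty))\to\infty\quad\text{and}\quad\sup_k\kappa_R(\nu_k)<\infty .$$

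**Lemma 2.4.** *Let $\varepsilon_k\to0$. Then $\{\nu_k\}$ has no scattered subsequence in each of the following cases:*

(i) *for some $R_0$, every $\mu_k$ has a nonincreasing (possibly zero) density on $(R_0,\infty)$;*

(ii) *$\liminf_k\mu_k([a,b])>0$ for some $0<a<b$;*

(iii) *$\limsup_k\|\mu_k^a-\mu_k\|<2$ for some $a>0$, where $\mu_k^a$ is the translate of $\mu_k$ by $a$ and $\|\cdot\|$ is the total variation norm.*

*Proof.* (i) If $S$ is $2$-sparse, then $S-1$ is disjoint from $S$. Hence
$$\nu_k(S\cap(R_0+1,\infty))\le\nu_k((S-1)\cap(R_0,\infty))\le\nu_k([0,\infty)\setminus S).$$
It follows that $\nu_k((R_0+1,\infty))\le2\kappa_2(\nu_k)$.

(ii) For large $R$, every $R$-sparse set misses $[a,b]$. So $\kappa_R(\nu_k)\to\infty$.

(iii) If $S$ is $R$-sparse and $a\in[1/R,R]$, then $\mu_k(S)+\mu_k^a(S)\le1$. Hence $\mu_k(S)\le\frac12+\frac14\|\mu_k^a-\mu_k\|$, and again $\kappa_R(\nu_k)\to\infty$. ∎

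For the rest of this section, assume (A1), (A2) and (1.9). Let $\{x_k\}\subset C$ be a bounded sequence such that
$$M:=\sup_k\Big\|\int(x_k-T(s)x_k)\,d\nu_k(s)\Big\|<\infty. \tag{2.2}$$
Since $\mathscr F\ne\emptyset$, all the points $T(s)x_k$ lie in one ball. By the definition of $D$, for every $y\in E$,
$$\int[N(T(s)x_k-y)-N(x_k-y)]\,d\nu_k\ge\int D(T(s)x_k-y,x_k-y)\,d\nu_k-M\|x_k-y\|. \tag{2.3}$$

For $0<z<\nu_k([0,\infty))$, let $\rho_k(z)=\min\{s\ge0:\nu_k((s,\infty))\le z\}$. Then
$$\nu_k((\rho_k(z),\infty))\le z\le\nu_k([\rho_k(z),\infty)). \tag{2.4}$$
Fix numbers $n_k\to\infty$ with $0<n_k<\nu_k([0,\infty))$, and put $r_k=\rho_k(n_k)$.

Fix also a free ultrafilter on $\mathbb N$. We write $\operatorname{LIM}$ for the limit along it, and "for most $k$" for a property that holds on one of its members. A sequence $\pi=\{\pi_k\}$ of probability measures is *admissible* if $\pi_k([0,r_k])=1$ for most $k$. For such $\pi$, put
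$$\varphi_\pi(y)=\operatorname{LIM}\int N(T(s)x_k-y)\,d\pi_k(s),\qquad y\in E.$$
This function is convex, Lipschitz on bounded sets, and tends to $\infty$ as $\|y\|\to\infty$. We identify a sequence of times $\mathbf s=\{s_k\}$ with the corresponding sequence of Dirac measures. In particular, $\varphi_0(y)=\operatorname{LIM}N(x_k-y)$.

A point $q\in C$ is *periodic* if $T(a)q=q$ for some $a>0$. The next lemma is the main use of (1.9).

**Lemma 2.5.** *If $q$ is periodic and $\pi$ is admissible, then $\varphi_\pi(q)=\varphi_0(q)$.*

*Proof.* Extend the orbit of $q$ to a continuous $a$-periodic curve $q(r)$, $r\in\mathbb R$, so that $T(s)q(r)=q(r+s)$. Put
$$G_k(r)=N(x_k-q(r)),\qquad e_k(s,r)=G_k(r-s)-N(T(s)x_k-q(r))\ge0,$$
$$H_k(r)=\int[G_k(r-s)-G_k(r)]\,d\nu_k(s).$$
The functions $G_k$ and $e_k(s,\cdot)$ are $a$-periodic, uniformly bounded and equicontinuous. By (2.3), there is a constant $M_1$ such that
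$$H_k(r)\ge\int e_k(s,r)\,d\nu_k(s)-M_1\ge-M_1. \tag{2.5}$$
Since $H_k$ has mean zero over a period, the mean of $|H_k|$ is at most $2M_1$. The Fourier coefficients satisfy
$$\widehat H_k(n)=\widehat G_k(n)\int(e^{-2\pi\mathrm ins/a}-1)\,d\nu_k(s).$$
So (1.9) gives $\widehat G_k(n)\to0$ for $n\ne0$. By the Arzelà–Ascoli theorem, $G_k$ converges uniformly along the ultrafilter. Its limit is therefore constant, and equals $\varphi_0(q)$.

Let $\bar e_k(s)$ be the mean of $e_k(s,\cdot)$. It is also the mean in $r$ of $G_k(r)-N(T(s)x_k-T(s)q(r))$, so it is nondecreasing in $s$. By (2.5), $\int\bar e_k\,d\nu_k\le M_1$. Hence (2.4) gives $\bar e_k(s)\le M_1/n_k$ for $s\le r_k$. Nonnegativity and equicontinuity now imply $\sup_{s\le r_k}e_k(s,0)\to0$. Since $N(T(s)x_k-q)=G_k(-s)-e_k(s,0)$, the lemma follows. ∎

We call $\psi:C\to\mathbb R$ a *Lyapunov function* if it is convex and continuous, has bounded sublevel sets, agrees with $\varphi_0$ at all periodic points, and satisfies $\psi\circ T(a)\le\psi$ for some $a>0$.

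**Lemma 2.6.** *Suppose that some admissible $\pi$ satisfies $\varphi_\pi\circ T(h)\le\varphi_\pi$ on $C$ for all $h\ge0$. Then there is a point $p\in\mathscr F$ that minimizes every Lyapunov function over $C$.*

*Proof.* The set of minimizers of $\varphi_\pi$ over $C$ is nonempty, bounded, closed, convex and invariant. By Lemma 2.2, it contains some $p\in\mathscr F$. In the same way, any Lyapunov function $\psi$ has a periodic minimizer $q$. By Lemma 2.5,
$$\psi(p)=\varphi_0(p)=\varphi_\pi(p)\le\varphi_\pi(q)=\varphi_0(q)=\psi(q). \qquad ∎$$

Now fix $p\in\mathscr F$, and let $K$ be the closure of the convex cone $\bigcup_{t>0}t(C-p)$. For admissible $\pi$, define
$$f_\pi(v)=\operatorname{LIM}\int\langle v,j(T(s)x_k-p)\rangle\,d\pi_k(s).$$
These linear functionals are uniformly bounded. By (2.1) and Lemma 2.5,
$$\varphi_0(p)-tf_\pi(v)\le\varphi_\pi(p+tv)\le\varphi_0(p)-tf_\pi(v)+t\omega(t), \tag{2.6}$$
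where $\omega$ depends on $v$ but not on $\pi$. In particular, if $p$ minimizes $\varphi_\pi$ over $C$, then $f_\pi\le0$ on $K$.

**Lemma 2.7.** (a) *For each $h\ge0$ there is a mapping $L_h:K\to K$, with $\|L_hv\|\le\|v\|$, such that*
$$f_{\pi'}(L_hv)\ge f_\pi(v)\qquad\forall v\in K$$
*whenever $\pi,\pi'$ are admissible and $\varphi_{\pi'}\circ T(h)\le\varphi_\pi$ on $C$. This last condition holds for admissible sequences of times $\pi=\mathbf s$ and $\pi'=\mathbf s'$ with $s_k\le s_k'$ and $\operatorname{LIM}(s_k'-s_k)=h$.*

(b) *For all small $\delta>0$, let $\sigma^\delta$ be admissible, with $\sigma_k^\delta([0,\delta])=1$ for most $k$. Then $f_0(v)\le\liminf_{\delta\downarrow0}f_{\sigma^\delta}(v)$ for all $v\in K$.*

(c) *There are Borel sets $S_k\subset[0,r_k]$, with $0\in S_k$ and $\nu_k([0,\infty)\setminus S_k)\le2n_k$, such that*
$$j(T(s_k)x_k-p)-j(x_k-p)\to0$$
*in the weak star topology whenever $s_k\in S_k$.*

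*Proof.* (a) Given $v\in K$, choose $t_n\downarrow0$ and $y_n\in C$ with $(y_n-p)/t_n\to v$. The vectors $w_n=(T(h)y_n-p)/t_n$ belong to $K$, and $\limsup\|w_n\|\le\|v\|$. Let $L_hv$ be a weak cluster point of $\{w_n\}$. By (2.6),
$$\varphi_0(p)-t_nf_{\pi'}(w_n)\le\varphi_{\pi'}(T(h)y_n)\le\varphi_\pi(y_n)=\varphi_0(p)-t_nf_\pi(v)+o(t_n),$$
which gives the inequality. The last assertion follows from
$$\|T(s_k')x_k-T(h)y\|\le\|T(s_k)x_k-y\|+\|T(s_k'-s_k)y-T(h)y\|.$$

(b) By homogeneity and density, we may assume $v\in C-p$. Let $0<t<1$ and $y=p+tv$. Since $\|T(s)x_k-y\|\le\|x_k-y\|+\|T(s)y-y\|$, we have
$$\limsup_{\delta\downarrow0}\varphi_{\sigma^\delta}(y)\le\varphi_0(y).$$
By (2.6), $f_0(v)\le\liminf_\delta f_{\sigma^\delta}(v)+\omega(t)$. Let $t\downarrow0$.

(c) For $y=p$, the left side of (2.3) is nonpositive. So $\int D(T(s)x_k-p,x_k-p)\,d\nu_k\le M_2$ for some constant $M_2>0$. Take
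$$S_k=\{s\in[0,r_k]:D(T(s)x_k-p,x_k-p)\le M_2/n_k\},$$
and apply (2.4), Chebyshev's inequality and Lemma 2.1. ∎

## 3. Main results

**Theorem 3.1.** *Let $\varepsilon_k>0$, and let $\mu_k$ be Borel probability measures on $[0,\infty)$.*

(i) *Assume* (A1)–(A3) *and* (1.9), *and suppose that $\{\mu_k/\varepsilon_k\}$ has no scattered subsequence. Then* (1.8) *has a unique solution $x_k\in C$ for each $k$, problem* (1.2) *has a unique solution $p^*$, and $x_k\to p^*$ strongly. More generally, every sequence $\{x_k\}\subset C$ for which the left side of* (1.8) *has norm $o(\varepsilon_k)$ converges strongly to $p^*$.*

(ii) *If* (1.9) *fails, then there is a group of rotations of the Euclidean plane and a mapping $F=I-u$ for which* (1.8) *does not converge to the solution of* (1.2).

*Proof.* For (ii), take $E=C=\mathbb C$, $T(s)x=e^{\mathrm i\theta s}x$ and $F(x)=x-1$. Then $p^*=0$ and
$$x_k=\Big(1+\int(1-e^{\mathrm i\theta s})\,d\nu_k(s)\Big)^{-1}.$$
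So $x_k\to0$ exactly when (1.9) holds at $\theta$. We prove (i) in six steps.

*Step 1. Reduction.* Put $\alpha_k=\varepsilon_k/(\lambda_0+\varepsilon_k)$. The solutions of (1.8) are the fixed points of
$$\alpha_k(I-\lambda_0F)+(1-\alpha_k)\int T(s)\,d\mu_k(s).$$
Lemma 2.3 applies to this self-mapping of $C$ with $c=1-\alpha_k\lambda_0\eta$.

Now let $\{x_k\}\subset C$ be any sequence such that
$$z_k:=F(x_k)+\int(x_k-T(s)x_k)\,d\nu_k(s)\to0 .$$
For $q\in\mathscr F$, we have $\langle x_k-T(s)x_k,j(x_k-q)\rangle\ge0$. Therefore
$$\langle F(x_k)-z_k,j(x_k-q)\rangle\le0,\qquad\eta\|x_k-q\|^2\le\langle z_k-F(q),j(x_k-q)\rangle. \tag{3.1}$$
Thus $\{x_k\}$ and $\{F(x_k)\}$ are bounded, and (2.2) holds.

By the first inequality in (3.1), every strong cluster point of $\{x_k\}$ in $\mathscr F$ solves (1.2). Since (1.2) has at most one solution, it suffices to show that every subsequence has such a cluster point. We may thus pass to subsequences and discard finitely many terms. Since no subsequence is scattered, we may assume one of the following.

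*Case 1:* $\nu_k((R',\infty))\to\infty$ for every $R'$, and $\kappa_R(\nu_k)\to\infty$ for some $R>1$.

*Case 2:* $\sup_k\nu_k((R,\infty))<\infty$ for some $R>1$.

In each case we shall find $p\in\mathscr F$ such that
$$f_0(v)=\operatorname{LIM}\langle v,j(x_k-p)\rangle\le0\qquad\forall v\in K. \tag{3.2}$$
By (A3), $-F(p)\in K$. So (3.1) and (3.2) give $\operatorname{LIM}\|x_k-p\|^2=0$, and $p$ is the required cluster point.

*Step 2. Proof of* (3.2) *in Case 1.* Choose $R_k\to\infty$ so slowly that $\nu_k((R_k,\infty))\to\infty$, and put
$$n_k=\tfrac13\min\{\kappa_R(\nu_k),\nu_k((R_k,\infty))\}.$$
Then $r_k>R_k$, so $r_k\to\infty$. The uniform distributions on $[0,r_k]$ therefore satisfy the hypothesis of Lemma 2.6. Let $p$ be the point given by that lemma.

Since $2n_k<\kappa_R(\nu_k)$, the set $S_k$ of Lemma 2.7(c) is not $R$-sparse. So there are $s_k,s_k'\in S_k$ with $h_k:=s_k'-s_k\in[1/R,R]$. Put $h=\operatorname{LIM}h_k>0$. As $f_{\mathbf s}=f_{\mathbf s'}=f_0$, Lemma 2.7(a) gives
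$$f_0(L_hv)\ge f_0(v)\qquad\forall v\in K .$$
For $l=0,1,\dots$, write $\varphi_l$ and $f_l$ for the functions belonging to the admissible sequence of times $\{lh_k\}_k$. Then
$$\varphi_{l+1}\circ T(h)\le\varphi_l,\qquad f_{l+1}(L_hv)\ge f_l(v).$$
Consequently, $f_l(L_h^nv)\ge f_0(L_h^{n-l}v)\ge f_0(v)$ for $l\le n$. A weak cluster point $w\in K$ of $\{L_h^nv\}$ thus satisfies $f_l(w)\ge f_0(v)$ for all $l$.

Define
$$\psi=\operatorname{LIM}_n\frac1n\sum_{l<n}\varphi_l,\qquad\bar f=\operatorname{LIM}_n\frac1n\sum_{l<n}f_l .$$
Then $\psi\circ T(h)\le\psi$, so $\psi$ is a Lyapunov function by Lemma 2.5. Hence $p$ minimizes $\psi$. Averaging (2.6), we obtain $\bar f\le0$ on $K$. Therefore $f_0(v)\le\bar f(w)\le0$.

*Step 3. A Lyapunov function in Case 2.* Since $|1-e^{\mathrm is}|\le\min\{s,2\}$, condition (1.9) implies
$$n_k:=\Big(\int_{[0,R]}s\,d\nu_k(s)\Big)^{1/2}\to\infty .$$
For large $k$, we have $\nu_k((R,\infty))\le n_k$ and $3n_k<n_k^2/R\le\nu_k([0,\infty))$. Thus $b_k:=\rho_k(3n_k)\le r_k\le R$, and
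$$m_k:=\int_{[0,b_k]}s\,d\nu_k(s)\ge n_k^2-3Rn_k .$$
Define probability measures on $[0,b_k]$ by
$$d\pi_k(s)=\frac{\nu_k((s,b_k])}{m_k}\,ds,\qquad d\beta_k(s)=\frac s{m_k}\,d\nu_k(s).$$

Fix $y\in C$, and put
$$\Phi_k(s)=\begin{cases}N(T(s)x_k-y),&s\ge0,\\ N(x_k-T(-s)y),&s<0.\end{cases}$$
These functions are uniformly bounded, and
$$N(T(s)x_k-T(r)y)\le\Phi_k(s-r)\qquad\forall s,r\ge0. \tag{3.3}$$
Apply (2.3) with $T(r)y$ in place of $y$. The interval $(b_k,\infty)$ contributes $O(n_k)=o(m_k)$ to the left side. Hence, uniformly in $r\ge0$,
$$\frac1{m_k}\int_{[0,b_k]}[\Phi_k(s-r)-\Phi_k(-r)]\,d\nu_k(s)\ge-o(1). \tag{3.4}$$
Integrate (3.4) over $r\in[0,h]$, and use the identity
$$\int_0^h[\Phi_k(s-r)-\Phi_k(-r)]\,dr=\int_0^s[\Phi_k(t)-\Phi_k(t-h)]\,dt .$$
Fubini's theorem gives $\int[\Phi_k(t)-\Phi_k(t-h)]\,d\pi_k(t)\ge-o(1)$. In view of (3.3),
$$\varphi_\pi\circ T(h)\le\varphi_\pi\quad\text{on }C\qquad\forall h\ge0. \tag{3.5}$$

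Let $p$ be given by Lemma 2.6. Then $f_\pi\le0$ on $K$. Since $\nu_k([b_k,\infty))\ge3n_k>2n_k$, there are times $\tau_k\in S_k$ with $\tau_k\ge b_k>0$. Put $\tau=\operatorname{LIM}\tau_k$. If $\tau=0$, then Lemma 2.7(b) with $\sigma^\delta=\pi$ proves (3.2). From now on, we assume $\tau>0$.

*Step 4. Translations on the circle.* Let $g_k:\mathbb R\to E^*$ be the $1$-periodic function with
$$g_k(t)=j(T(\tau_kt)x_k-p),\qquad0\le t<1 .$$
For a real sequence $\mathbf t$, put $g_{\mathbf t}(v)=\operatorname{LIM}\langle v,g_k(t_k)\rangle$. For a sequence $\mathbf h$ in $[0,1]$ and $v,w\in K$, write $v\preceq_{\mathbf h}w$ if
$$\|w\|\le\|v\|,\qquad f_\pi(w)\ge f_\pi(v),\qquad g_{\mathbf t+\mathbf h}(w)\ge g_{\mathbf t}(v)\quad\text{for all }\mathbf t. \tag{3.6}$$
We claim that for every $v$ and $\mathbf h$ there is such a $w$.

By weak compactness, it is enough to satisfy (3.6) for finitely many sequences $\mathbf t^1,\dots,\mathbf t^n$. Each interval $(t_k^i,t_k^i+h_k)$ contains at most one integer. So we can choose
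$$0=h_k^0\le h_k^1\le\dots\le h_k^{n+1}=h_k$$
such that no interval $(t_k^i+h_k^l,t_k^i+h_k^{l+1})$ contains an integer.

Fix $i$ and $l$. Let $s_k$ be $\tau_k$ times the fractional part of $t_k^i+h_k^l$, and put $s_k'=s_k+\tau_k(h_k^{l+1}-h_k^l)\le\tau_k$. Then
$$f_{\mathbf s}=g_{\mathbf t^i+\mathbf h^l},\qquad f_{\mathbf s'}=g_{\mathbf t^i+\mathbf h^{l+1}} .$$
For the second identity, we use $\tau_k\in S_k$ and Lemma 2.7(c) at the indices where $s_k'=\tau_k$. The number $a_l=\operatorname{LIM}(s_k'-s_k)$ does not depend on $i$. By Lemma 2.7(a) and (3.5), the vector $w=L_{a_n}\cdots L_{a_0}v$ satisfies (3.6) for $\mathbf t^1,\dots,\mathbf t^n$. This proves the claim.

*Step 5. A convolution equation.* Fix $v\in K$. The relation $\preceq_{\mathbf 0}$ is a preorder on $K$, and the set of elements above any given one is weakly compact. By Zorn's lemma, there is $w$ with $v\preceq_{\mathbf 0}w$ such that $w\preceq_{\mathbf 0}w''$ implies $w''\preceq_{\mathbf 0}w$. Since $f_0(v)\le f_0(w)$, it remains to prove that $f_0(w)\le0$. Put
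$$c=f_\pi(w)\le0,\qquad u_k(t)=\langle w,g_k(t)\rangle .$$

Given $\mathbf h$, Step 4 provides $w',w''$ with $w\preceq_{\mathbf h}w'\preceq_{\mathbf 1-\mathbf h}w''$. By periodicity, $w\preceq_{\mathbf 0}w''$. The maximality of $w$ now forces
$$f_\pi(w')=c,\qquad g_{\mathbf t+\mathbf h}(w')=g_{\mathbf t}(w)\quad\text{for all }\mathbf t .$$
Since $\mathbf t$ is an arbitrary sequence, $\operatorname{LIM}\sup_t|\langle w',g_k(t)\rangle-u_k(t-h_k)|=0$. The measure $\pi_k$ is carried by $[0,\tau_k)$, and so
$$\operatorname{LIM}\int u_k(s/\tau_k-h_k)\,d\pi_k(s)=f_\pi(w')=c .$$
Since $\mathbf h$ is also arbitrary,
$$\operatorname{LIM}\sup_{0\le h\le1}\Big|\int u_k(s/\tau_k-h)\,d\pi_k(s)-c\Big|=0. \tag{3.7}$$

Along the ultrafilter, let $u$ be the weak limit of $u_k$ in $L^2(\mathbb R/\mathbb Z)$, and let $\beta$ be the weak star limit of $\beta_k$. Then $\beta$ is a probability measure on $[0,\tau]$. Taking Fourier coefficients in $h$ in (3.7), we obtain
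$$\widehat u(0)=c,\qquad\widehat u(n)\chi_n=0\quad(n\ne0), \tag{3.8}$$
where
$$\chi_n=\operatorname{LIM}\int e^{2\pi\mathrm ins/\tau_k}\,d\pi_k(s)=\int\frac{e^{2\pi\mathrm ins/\tau}-1}{2\pi\mathrm ins/\tau}\,d\beta(s).$$
The last integrand is taken to be $1$ at $s=0$. Its imaginary part has constant sign and vanishes only where $ns/\tau\in\mathbb Z$. Thus $\chi_n=0$ implies that $\beta(\{0\})=0$ and that $n$ belongs to the group
$$Z=\{n\in\mathbb Z:\ ns/\tau\in\mathbb Z\ \ \forall s\in\operatorname{supp}\beta\}.$$

Let $\sigma$ be a probability measure with bounded density and compact support in $[0,\tau)$. Regarded as a constant sequence, it is admissible, and a change of variables gives
$$f_\sigma(w)=\int u(s/\tau)\,d\sigma(s). \tag{3.9}$$
Let $\sigma^\delta$ be the uniform distribution on $[0,\delta]$. By Lemma 2.7(b), it suffices to show that $f_{\sigma^\delta}(w)\le0$ for small $\delta$. If $\chi_n\ne0$ for all $n\ne0$, then $u=c$ almost everywhere by (3.8), and we are done.

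*Step 6. The lattice case.* In the remaining case, $\beta(\{0\})=0$ and $Z=d\mathbb Z$ for some $d\ge1$. Put $a=\tau/d$. Then $\beta$ is carried by $\{a,2a,\dots,da\}$, and (3.8) shows that $s\mapsto u(s/\tau)$ has period $a$. Put
$$w_i=\frac{\beta(\{ia\})}{i},\qquad c_l=\sum_{i=l+1}^dw_i\quad(0\le l<d),$$
so that $\sum_lc_l=1$. For $0<\delta<a$, let $\sigma$ have density $c_l/\delta$ on $[la,la+\delta]$ for $0\le l<d$, and density zero elsewhere. By (3.9) and periodicity, $f_\sigma(w)=f_{\sigma^\delta}(w)$. We show that $\varphi_\sigma$ is a Lyapunov function.

For $y\in C$, define $\Phi_k$ as in Step 3, and put $I_k(s)=\delta^{-1}\int_s^{s+\delta}\Phi_k(t)\,dt$. These functions are uniformly bounded and uniformly Lipschitz. So they converge locally uniformly along the ultrafilter, to a function $I_\infty$. Averaging (3.4) over $r\in[a-\delta,a]$ gives
$$\int\frac{I_k(s-a)-I_k(-a)}s\,d\beta_k(s)\ge-o(1).$$
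The integrands are uniformly bounded and converge uniformly on compact subsets of $(0,\infty)$. Since $\beta(\{0\})=0$, we may pass to the limit and obtain
$$\sum_{i=1}^dw_i\,[I_\infty((i-1)a)-I_\infty(-a)]\ge0 .$$
By (3.3) and telescoping,
$$\varphi_\sigma(y)-\varphi_\sigma(T(a)y)\ge\sum_{l=0}^{d-1}c_l\,[I_\infty(la)-I_\infty((l-1)a)]=\sum_{i=1}^dw_i\,[I_\infty((i-1)a)-I_\infty(-a)]\ge0 .$$
Together with Lemma 2.5, this shows that $\varphi_\sigma$ is a Lyapunov function. Hence $p$ minimizes it, and $f_{\sigma^\delta}(w)=f_\sigma(w)\le0$. This establishes (3.2) in Case 2 and proves the theorem. ∎

We now return to methods (1.4)–(1.6).

**Theorem 3.2.** *Let $t_k>0$, $\gamma_k\in(0,1)$, $\lambda_k\in(0,1]$ and $\varepsilon_k=\gamma_k\lambda_k/(1-\gamma_k)$.*

(i) *Method* (1.4) *converges strongly to the solution of* (1.2), *for all data satisfying* (A1)–(A3), *if and only if $\varepsilon_k/\min\{1,t_k\}\to0$.*

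(ii) *Method* (1.5) *has the same property if and only if* (1.7) *holds.*

*Proof.* The two methods are (1.8) with $\mu_k$ equal to the uniform distribution on $[0,t_k]$ and to the Dirac measure at $t_k$, respectively.

(i) The function $x\mapsto|1-(e^{\mathrm ix}-1)/(\mathrm ix)|$ is continuous and positive on $(0,\infty)$. It is asymptotic to $x/2$ at $0$ and tends to $1$ at $\infty$. So it lies between two positive multiples of $\min\{1,x\}$, and (1.9) is equivalent to the stated condition. Apply Lemma 2.4(i) and Theorem 3.1.

(ii) If $\{t_k\}$ is unbounded, then each set $\bigcup_{k\ge n}\{\theta>0:|1-e^{\mathrm i\theta t_k}|<\varepsilon_k\}$ is open and dense in $(0,\infty)$. By Baire's theorem, (1.9) fails.

Now let $\{t_k\}$ be bounded. For fixed $\theta$, the number $|1-e^{\mathrm i\theta t_k}|$ is comparable to the distance from $t_k$ to $(2\pi/\theta)\mathbb Z$. Only finitely many points of this lattice matter, and every $\tau\ge0$ belongs to such a lattice. Hence (1.9) is equivalent to (1.7). Again, Lemma 2.4(i) and Theorem 3.1 apply. ∎

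**Theorem 3.3.** *Let $t_k>0$ and $\lambda_k\in(0,1]$. Method* (1.6) *converges strongly to the solution of* (1.2), *for all data such that* (A1) *and* (A2) *hold and $I-F$ is a contraction of $C$ into itself, if and only if $\lambda_k/\min\{1,t_k\}\to0$.*

*Proof.* Let $\alpha<1$ be the Lipschitz constant of $I-F$. Then (A3) holds, and $I-\lambda_kF$ is a contraction of $C$ with constant $1-\lambda_k(1-\alpha)$. So $x_k$ is well defined, and $\|x_k-q\|\le\|F(q)\|/(1-\alpha)$ for $q\in\mathscr F$.

Suppose that $\lambda_k/\min\{1,t_k\}\to0$, and put $y_k=(I-\lambda_kF)x_k$. Then $y_k-x_k\to0$ and
$$\lambda_kF(y_k)+y_k-A_{t_k}y_k=\lambda_k(F(y_k)-F(x_k))=o(\lambda_k).$$
As in the proof of Theorem 3.2(i), Theorem 3.1 applies with $\varepsilon_k=\lambda_k$. Hence $y_k\to p^*$, and so $x_k\to p^*$.

Conversely, suppose that $\lambda_k\ge c\min\{1,t_k\}$ along a subsequence, for some $c>0$. Passing to a further subsequence, we have one of two cases.

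If $t_k\le t^*$ for some $t^*$, take the rotations from the proof of Theorem 3.1(ii) with $\theta=1/t^*$. Then $A_{t_k}$ is multiplication by a number $\zeta_k$ with $|\zeta_k|\le1$ and $|1-\zeta_k|\le t_k/(2t^*)\le1/2$. In particular, $|1-\zeta_k|=O(\lambda_k)$. Therefore
$$x_k=\frac{\lambda_k\zeta_k}{1-\zeta_k+\lambda_k\zeta_k}$$
stays away from $p^*=0$.

Otherwise, $t_k\to\infty$ and $\lambda_k\to\lambda>0$. On the Euclidean plane, take the subgradient flow [4] of the convex function
$$(\xi_1,\xi_2)\mapsto\max\{0,\xi_2\}+\max\{0,\xi_1+\xi_2\},$$
and let $F(x)=x-(0,1)$. Then $p^*=(0,0)$. The orbit of $(0,\lambda)$ moves with velocity $(-1,-2)$ to $(-\lambda/3,\lambda/3)$, and then with velocity $(0,-1)$ to $(-\lambda/3,0)$, where it stops. If $x_k\to p^*$, then $y_k\to(0,\lambda)$, and hence $x_k=A_{t_k}y_k\to(-\lambda/3,0)$. This is a contradiction. ∎

**Remark 3.4.** In [20], orbits are required to be continuous only on $(0,\infty)$. For the means $A_{t_k}$ with $t_k\to\infty$, only Case 1 occurs, and its proof does not use continuity at $0$. So Theorem 1.2 is covered under that convention as well.

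**Remark 3.5.** Under (A1)–(A3), Theorem 3.1 and Lemma 2.4 also give the strong convergence of (1.8) in the following cases:

(a) the Abel means $d\mu_k=t_k^{-1}e^{-s/t_k}\,ds$, if $\varepsilon_k/\min\{1,t_k\}\to0$;

(b) the uniform distributions on arbitrary intervals whose lengths are bounded away from $0$, if $\varepsilon_k\to0$;

(c) any fixed measure that is not carried by a lattice $a\mathbb Z$, if $\varepsilon_k\to0$.

We do not decide whether (1.9) is sufficient for scattered sequences, such as those arising from the uniform distributions on $[k,k+1/k]$. This restriction does not affect Theorems 3.2 and 3.3.
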